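# Existence of optimal controls for nonlinear processes without concavity of the relaxed problem.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bolza problems for ordinary differential equations with compact control sets, measurable dependence on time, and no state or end-point constraints. For data analytic in the state, an optimal control exists if, at every relaxed control, the second variation is nonpositive on single needles. States and controls may be coupled arbitrarily. For additively separated analytic problems with a concave terminal cost, this gives a necessary and sufficient condition for solvability under all control data. For once differentiable data we prove an explicit criterion which contains a theorem of Roubíček, needs his concavity condition only on average, and admits a restricted non-additive coupling. Under a strict form of this criterion, with a fixed control set, bounded data and control terms Lipschitz in time, we also bound the variation of the optimal control action. The bound has the best possible order.

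**Key words.** optimal control, nonconvex problems, existence theory, Young measures, Volterra kernels, second-order adjoint equation, bounded variation.

**2020 Mathematics Subject Classification.** 49J15, 49J30, 49J45, 49N60.

## 1. Introduction.

Without convexity, the infimum of a control problem may be reachable only in the limit of infinitely fast switching. Whether this happens cannot be decided from the convexity of the cost at single instants. Consider, for $c\in L^1(0,T)$, the problem

$$
(1.1)\quad\begin{cases}\text{Minimize}&\displaystyle\int_0^T y(t)^2\sin t+c(t)u(t)\,dt&\text{(cost functional)}\\ \text{subject to}&\dot y=u,\quad y(0)=0,&\text{(state equation)}\\ &u(t)\in\{-1,1\}.&\text{(control constraints)}\end{cases}
$$

For $T=\pi$ and $c=0$ the infimum is zero and is not attained. For $T=2\pi$, however, we shall see that (1.1) has a solution for every $c$, although the integrand is strictly convex in the state during half of the time.

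Existence without convexity is well understood for systems linear in the state with costs linear or concave in the state; see Neustadt [12], Cellina and Colombo [5], Raymond [14], Balder [2], and Bressan and Piccoli [4]. Roubíček [15; Proposition 1] treated the nonlinear equation $\dot y=G(t,y)+H(t,u)$ with the integrand $g(t,y)+h(t,u)$. He assumed that, at almost every time, the modulus of concavity of $g$ dominates a multiple of $|G''|$. The relaxed cost is then concave, and Bauer's principle [3] applies as in [2]. Integral equations are treated in [16], and nonlinear problems with fixed end points in [6].

Other results exclude nontrivial relaxed minimizers by necessary conditions (Mordukhovich [11], Lou [9]) or by the geometry of moment sets (Pedregal and Tiago [13]). Second-order conditions are used in a related way for parabolic problems by Mazari-Fouquer and Nadin [10]. Recently Coron, Deng and Zhang [7] obtained existence from a Palais–Smale condition. They verify it for finite control sets when the Hamiltonian has a unique optimizer almost everywhere along the limiting extremals.

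The relaxed cost of (1.1) is not concave, and its Hamiltonian may have two minimizers on whole intervals. This suggests two questions:

- What is the exact condition that should replace the concavity assumed in [15]?
- Does the mechanism that yields existence also limit the number of switchings?

Section 2 answers the first question for data analytic in the state. Only the *diagonal* of the kernel of the second variation has to be nonpositive (Proposition 1). For the separated problems of [15], this condition is also necessary for solvability under all control data (Proposition 2). The diagonal is the quantity in the second-order test of Gabasov and Kirillova [8]. When it is strictly negative, existence follows by applying their test in the manner of [11], and we claim no new idea for that case. The new points are the converse and the non-strict case, in which the test may give no information. There we replace Bauer's principle by a minimum principle for Volterra kernels of all orders.

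Section 3 gives an explicit criterion for once differentiable data, which contains [15; Proposition 1]. Section 4 answers the second question under additional regularity in time. Throughout, controls are bounded and there are no state or end-point constraints.

## 2. Main results.

We consider the problem

$$
(\mathsf P)\quad\begin{cases}\text{Minimize}&\displaystyle\int_0^T L(t,y(t),u(t))\,dt+\varphi(y(T))&\text{(cost functional)}\\ \text{subject to}&\dot y=f(t,y,u),\quad y(0)=y_0\in\mathbb R^n,&\text{(state equation)}\\ &u(t)\in S(t)\ \text{ for a.a. }t\in(0,T).&\text{(control constraints)}\end{cases}
$$

The mapping $S$ is measurable, with nonempty compact values contained in a fixed compact subset of $\mathbb R^m$. Its measurable selections form the set $U_{\rm ad}$. We write $F=(f,L)=F(t,r,s)$, and a prime denotes differentiation in the state variable $r$. For $k=1,2$ we use the following assumptions.

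**(A$_k$)** We have $\varphi\in C^k$. The function $F$ and its $r$-derivatives up to order $k$ are measurable in $t$ and continuous in $(r,s)$. For each $R$ they are bounded, for $|r|\le R$ and $s\in S(t)$, by some $\rho_R\in L^1(0,T)$. Moreover, $|f|\le\rho(t)(1+|r|)$ for $s\in S(t)$, with $\rho\in L^1(0,T)$.

**(A$_\omega$)** Assumption (A$_2$) holds. For each $R$, the functions $\varphi$ and $F(t,\cdot,s)$, $s\in S(t)$, extend holomorphically to a complex neighbourhood of $\{|r|\le R\}$ independent of $(t,s)$, and $|F|\le\rho_R(t)$ there.

Let $\bar U_{\rm ad}$ be the set of Young measures $\nu=(\nu_t)$ with $\operatorname{supp}\nu_t\subset S(t)$. A measure in the place of $s$ means integration with respect to it. The relaxed problem is

$$
(\mathsf{RP})\quad\begin{cases}\text{Minimize}&\Phi(\nu):=\displaystyle\int_0^T L(t,y_\nu(t),\nu_t)\,dt+\varphi(y_\nu(T))\\ \text{subject to}&\dot y_\nu=f(t,y_\nu,\nu_t),\quad y_\nu(0)=y_0,\quad \nu\in\bar U_{\rm ad}.\end{cases}
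$$

We use the following classical facts, valid under (A$_1$); see [17]. Relaxed trajectories are uniform limits of ordinary ones, and $\min(\mathsf{RP})=\inf(\mathsf P)$. By Carathéodory's theorem and measurable selection, the minimum is attained at a control of the form

$$
\nu_t=\sum_{i=1}^N\beta_i(t)\delta_{u_i(t)},\qquad u_i\in U_{\rm ad},\quad\beta_i\ge0,\quad\sum_i\beta_i=1. \tag{2.1}
$$

By Gronwall's inequality, $\Phi$ is continuous under a.e. convergence of the weights $\beta_i$.

Both existence proofs below use the same reduction. Suppose that, for every minimizer (2.1) with $N\ge2$, we can redistribute the first two weights so that the control remains optimal and

$$
D:=\{t:\ \beta_1(t)\beta_2(t)>0\}
$$

becomes a null set. Then $u_1$ and $u_2$ can be merged into one control, which lowers $N$. After finitely many steps we obtain a solution of $(\mathsf P)$. Accordingly, we put

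$$
\nu^\theta_t:=\nu_t+\theta(t)\big(\delta_{u_1(t)}-\delta_{u_2(t)}\big). \tag{2.2}
$$

For $\nu$ as in (2.1), this control is admissible whenever $-\beta_1\le\theta\le\beta_2$.

Let $\mathcal H(t,r,\lambda,s)=L(t,r,s)+\lambda\cdot f(t,r,s)$. Let $W_\nu(t,r)$ be the cost incurred on $[t,T]$, including $\varphi$, when the control $\nu$ is applied from the state $r$ at time $t$. Then $\lambda_\nu(t):=W_\nu'(t,y_\nu(t))$ and, under (A$_2$), $P_\nu(t):=W_\nu''(t,y_\nu(t))$ solve the adjoint equations

$$
\begin{aligned}-\dot\lambda_\nu&=\mathcal H',&\lambda_\nu(T)&=\varphi'(y_\nu(T)),\\ -\dot P_\nu&=(f')^{\top}P_\nu+P_\nu f'+\mathcal H'',&P_\nu(T)&=\varphi''(y_\nu(T)).\end{aligned} \tag{2.3}
$$

The coefficients are evaluated at $(t,y_\nu,\lambda_\nu,\nu_t)$. For two control values $s_1,s_2$ we write $\Delta F(t,r)=F(t,r,s_1)-F(t,r,s_2)$, and likewise for other functions. In connection with (2.2), we always take $s_i=u_i(t)$. The quantity from [8] is

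$$
\Gamma_\nu(t;s_1,s_2):=P_\nu(t)\Delta f\cdot\Delta f+\Delta\mathcal H'\cdot\Delta f,
$$

evaluated at $(t,y_\nu(t),\lambda_\nu(t))$. Our hypothesis will be

$$
\Gamma_\nu(t;s_1,s_2)\le0\qquad\text{for all }\nu\in\bar U_{\rm ad},\ \text{a.a. }t,\ \text{and all }s_1,s_2\in S(t). \tag{2.4}
$$

To expand $\Phi$ and $\Gamma$ simultaneously, we use the chronological calculus of Agrachev and Gamkrelidze [1]. Assume (A$_2$) and fix $\nu$ as in (2.1), with $N\ge 2$. Adjoin the running cost to the state, so that $x=(r,r^0)$ and $x_0=(y_0,0)$, and put $\psi(x)=\varphi(r)+r^0$. Let $\Xi_t$ be the flow in $\mathbb R^{n+1}$, from time $0$ to time $t$, of the field $F(t,r,\nu_t)$. Define

$$
Y_t:=\Delta F(t,\cdot),\qquad Z_t:=(\partial_x\Xi_t)^{-1}\,Y_t\circ\Xi_t,\qquad\chi:=\psi\circ\Xi_T .
$$

Vector fields act on functions as directional derivatives.

We call a compact set $E\subset D$ *regular* if it has the following properties:

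- $\beta_1$ and $\beta_2$ are bounded away from zero on $E$;
- every nonempty relatively open subset of $E$ has positive measure;
- the value and the derivatives of $Z_t$ at $x_0$ are continuous in $t\in E$. Here we mean first derivatives under (A$_2$), and derivatives of all orders under (A$_\omega$).

By Lusin's theorem, $D$ is, up to a null set, the union of an increasing sequence of regular sets. The second property is obtained by passing to the support of the restricted Lebesgue measure.

For a regular set $E$ put

$$
K_k(t_1,\dots,t_k):=(Z_{t_1}\cdots Z_{t_k}\chi)(x_0)\qquad\text{for }t_1\le\dots\le t_k\text{ in }E,
$$

and extend $K_k$ symmetrically to $E^k$. Under (A$_2$) we use only $k\le2$. Each $K_k$ is continuous: on each closed ordered part of $E^k$ it is a polynomial in the derivatives just mentioned, and the definitions agree where these parts meet. Note that $K_1(t)=\Delta\mathcal H(t,y_\nu(t),\lambda_\nu(t))$.

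**Lemma 1.** *Let $E$ be regular and let $\theta\in L^\infty(0,T)$ vanish outside $E$. Then, as $\varepsilon\to0$,*

$$
\Phi(\nu^{\varepsilon\theta})=\Phi(\nu)+\sum_{j=1}^k\frac{\varepsilon^j}{j!}\int_{E^j}K_j\,\theta^{\otimes j}+o(\varepsilon^k), \tag{2.5}
$$

*and, for a.a. $t\in E$,*

$$
\Gamma_{\nu^{\varepsilon\theta}}(t;u_1(t),u_2(t))=\sum_{j=0}^{k-2}\frac{\varepsilon^j}{j!}\int_{E^j}K_{j+2}(t,t,\cdot)\,\theta^{\otimes j}+o(\varepsilon^{k-2}). \tag{2.6}
$$

*The term with $j=0$ is $K_2(t,t)$. The formulas hold for $k=2$ under* (A$_2$)*, and for every $k\ge2$ under* (A$_\omega$).

*Proof.* Let $\mathcal T_{a,b}\eta$ be the composition of a function $\eta$ with the flow of $\dot\xi=\varepsilon\theta(t)Z_t(\xi)$ from time $a$ to time $b$. The substitution $x=\Xi_t(\xi)$ transforms this equation into the extended state equation for $\nu^{\varepsilon\theta}$. Hence $\hat W(x):=W_{\nu^{\varepsilon\theta}}(t,r)+r^0$ satisfies $\hat W\circ\Xi_t=\mathcal T_{t,T}\chi$. Direct differentiation shows that $\Gamma_{\nu^{\varepsilon\theta}}$ is the value of $Y_t^2\hat W$ on the trajectory. Therefore

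$$
\Phi(\nu^{\varepsilon\theta})=(\mathcal T_{0,T}\chi)(x_0),\qquad\Gamma_{\nu^{\varepsilon\theta}}(t;u_1(t),u_2(t))=(\mathcal T_{0,t}Z_t^2\,\mathcal T_{t,T}\chi)(x_0). \tag{2.7}
$$

Iterating the identity $\mathcal T_{a,b}\eta=\eta+\varepsilon\int_a^b\theta(\tau)\mathcal T_{a,\tau}Z_\tau\eta\,d\tau$ gives

$$
\mathcal T_{a,b}\eta=\eta+\sum_{j=1}^k\varepsilon^j\int_{a<t_1<\dots<t_j<b}Z_{t_1}\cdots Z_{t_j}\eta\;\theta^{\otimes j}+o(\varepsilon^k). \tag{2.8}
$$

Under (A$_2$), the function $Z_{t_1}Z_{t_2}\chi$ is continuous in $x$ and has a local bound integrable in $(t_1,t_2)$. So (2.8) holds for $\eta=\chi$ and $k=2$ by dominated convergence. In this case (2.6) just expresses continuity in $\varepsilon$.

Under (A$_\omega$), Cauchy's estimates give integrable local bounds for all $x$-derivatives of $Z_t$. Thus, for smooth $\eta$, (2.8) holds for every $k$, locally uniformly together with all $x$-derivatives. Insert it into (2.7). The first identity gives (2.5). In the second, the coefficient of $\varepsilon^j$ is the sum over $i=0,\dots,j$ of the integrals of $K_{j+2}(t,t,\cdot)\theta^{\otimes j}$ over the sets $t_1<\dots<t_i<t<t_{i+1}<\dots<t_j$. These sets fill the ordered simplex up to a null set, which gives (2.6). □

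The next lemma takes the place of Bauer's principle.

**Lemma 2.** *Let $E$ be regular, $k\ge2$, and let $K$ be continuous and symmetric on $E^k$. Suppose that, for every $\theta\in L^\infty(E)$,*

$$
\int_{E^k}K\,\theta^{\otimes k}\ge0\qquad\text{and}\qquad\int_{E^{k-2}}K(t,t,\cdot)\,\theta^{\otimes(k-2)}\le0\quad\text{for a.a. }t\in E .
$$

*Then $K=0$.*

*Proof.* By continuity and regularity, the second inequality holds for all $t\in E$. Fix $t_1,\dots,t_k\in E$. Each $\delta_{t_i}$ is a weak* limit of normalized indicators of relative neighbourhoods of $t_i$. Hence both inequalities remain true when $\theta\,dt$ is replaced by $\mu_c=\sum_ic_i\delta_{t_i}$, for any $c\in\mathbb R^k$. The polynomial $\pi(c)=\int K\,d\mu_c^{\otimes k}$ therefore satisfies

$$
\pi\ge0,\qquad\frac{\partial^2\pi}{\partial c_i^2}=k(k-1)\int K(t_i,t_i,\cdot)\,d\mu_c^{\otimes(k-2)}\le0\qquad\text{on }\mathbb R^k .
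$$

A nonnegative concave function on the whole line is constant. So $\pi$ is constant in each variable, and $\pi\equiv\pi(0)=0$. Its coefficient of $c_1\cdots c_k$ is $k!\,K(t_1,\dots,t_k)$. □

**Proposition 1.** *Problem* $(\mathsf P)$ *has an optimal solution in each of the following cases:*

(a) (A$_\omega$) *and (2.4) hold;*

(b) (A$_2$) *and (2.4) hold, with strict inequality whenever $\Delta f(t,y_\nu(t))\ne0$.*

*Proof.* Let $\nu$ be a minimizer of the form (2.1) with $N\ge2$. By the reduction above, it suffices to show that $\nu^\theta$ is optimal for $\theta=\beta_21_D$. Let $E$ be regular. For bounded $\theta$ supported in $E$, the control $\nu^{\varepsilon\theta}$ is admissible for small $\varepsilon$ of either sign. Hence $K_1=0$ on $E$ by (2.5).

(a) Suppose that some $K_k$ is not identically zero on $E^k$, and take the least such $k$. Then $k\ge 2$. Divide $\Phi(\nu^{\varepsilon\theta})-\Phi(\nu)\ge0$ by $\varepsilon^k$, divide $\Gamma_{\nu^{\varepsilon\theta}}\le0$ by $\varepsilon^{k-2}$, and let $\varepsilon\downarrow0$ along a sequence. By Lemma 1, $K_k$ satisfies the hypotheses of Lemma 2. This is a contradiction.

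Thus all kernels vanish. Take $\theta=\beta_21_E$. The function $\varepsilon\mapsto\Phi(\nu^{\varepsilon\theta})-\Phi(\nu)$ vanishes to infinite order at $0$. It is real analytic on $[0,1]$, because solutions of a differential equation with a holomorphic, integrably bounded right-hand side depend holomorphically on parameters. It therefore vanishes at $\varepsilon=1$. Letting $E$ increase to $D$ proves the claim.

(b) The same argument with $k=2$ gives $K_2=0$ on every $E^2$. Thus $\Gamma_\nu(t;u_1(t),u_2(t))=0$, and so $\Delta f(t,y_\nu(t))=0$, for a.a. $t\in D$. Since $K_1=0$, also $\Delta L(t,y_\nu(t))=0$ there. Hence $\theta=\beta_21_D$ changes neither the trajectory nor the cost. □

We now show that (2.4) is the exact condition for the separated problems of [15]:

$$
f(t,r,s)=G(t,r)+H(t,s),\qquad L(t,r,s)=g(t,r)+h(t,s). \tag{2.9}
$$

Fix $G,g,\varphi,y_0$ and a nonempty open convex set $\Omega\subset\mathbb R^n$, which limits the size of the control action. A triple $(h,H,S)$ is called *control data in $\Omega$* if $S$ is as above, $h$ and $H$ are Carathéodory functions, $h$ is integrably bounded on $S(t)$, and all sets $H(t,S(t))$ lie in one compact subset of $\Omega$.

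Let $\mathcal W$ be the set of measurable functions on $(0,T)$ whose range is relatively compact in $\Omega$. For $w\in\mathcal W$, let $y_w$ solve $\dot y=G(t,y)+w$, $y(0)=y_0$. Let $\lambda_w,P_w$ solve (2.3) along $y_w$, with $f'=G'$ and with $g+\lambda\cdot G$ in place of $\mathcal H$. These functions do not involve the control data.

**Proposition 2.** *Let $G,g,\varphi$ satisfy* (A$_\omega$) *and let $\varphi$ be concave, for instance $\varphi=0$. Then the following statements are equivalent:*

(i) $(\mathsf P)$ *with (2.9) has a solution for all control data in $\Omega$;*

(ii) *it has a solution for all control data in $\Omega$ with $S\equiv\{-1,1\}$;*

(iii) *$P_w(t)$ is negative semidefinite for all $w\in\mathcal W$ and $t\in[0,T]$.*

*The implications* (i)⇒(ii)⇒(iii) *need only* (A$_2$) *in place of* (A$_\omega$).

*Proof.* For a relaxed control $\nu$, the function $w(t)=H(t,\nu_t)$ belongs to $\mathcal W$, and $\Gamma_\nu=P_w\Delta H\cdot\Delta H$. So (iii)⇒(i) follows from Proposition 1(a). The implication (i)⇒(ii) is trivial.

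Suppose that (iii) fails at $(w,t_0)$, and drop the index $w$. Choose a solution $v$ of $\dot v=G'(t,y)v$ such that $p:=Pv\cdot v$ satisfies $p(t_0)>0$. Concavity of $\varphi$ gives $p(T)\le0$. By (2.3),

$$
-\dot p=Qv\cdot v,\qquad Q(t):=g''(t,y(t))+\lambda(t)\cdot G''(t,y(t)).
$$

For $0<\varepsilon\le1$ and measurable $|\theta|\le1$, let $y+z$ be the trajectory driven by $w+\varepsilon\theta v$. Put $\zeta(t)=\int_0^t\theta$ and

$$
J(\theta):=\int_0^Tg(t,y+z)-\varepsilon\theta\,\lambda\cdot v\,dt+\varphi(y(T)+z(T)).
$$

We first estimate $J$ from below. Constants are independent of $\varepsilon$ and $\theta$, and $R$ is a fixed large radius. The error $\eta=z-\varepsilon\zeta v$ satisfies

$$
\eta(0)=0,\qquad|\dot\eta|=|G(t,y+z)-G(t,y)-\varepsilon\zeta G'(t,y)v|\le\rho_R\big(|\eta|+C\varepsilon^2\zeta^2\big).
$$

Hence

$$
\|\eta\|_\infty\le C\varepsilon^2\int_0^T\rho_R\zeta^2dt,\qquad\|z\|_\infty\le C\varepsilon. \tag{2.10}
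$$

Integrating $\frac d{dt}(\lambda\cdot z)$ and applying Taylor's formula to $g+\lambda\cdot G$ and to $\varphi$, we get

$$
2\big(J(\theta)-J(0)\big)=\int_0^T\tilde Qz\cdot z\,dt+\tilde Q_Tz(T)\cdot z(T).
$$

Here $\tilde Q$ and $\tilde Q_T$ are weighted means of the respective Hessians over the segment from $y$ to $y+z$. By (A$_2$) and dominated convergence, $|\tilde Q-Q|$ has a majorant independent of $\theta$ that tends to zero in $L^1$ as $\varepsilon\to0$. Similarly, $\tilde Q_T\to\varphi''(y(T))$ uniformly in $\theta$. By (2.10), replacing $z$ by $\varepsilon\zeta v$ changes the right-hand side by at most $C\varepsilon^3\int\rho_R\zeta^2$. Consequently there are nonnegative $\omega_\varepsilon\to0$ in $L^1$ and $c_\varepsilon\to0$, independent of $\theta$, such that

$$
\frac2{\varepsilon^2}\big(J(\theta)-J(0)\big)\ge\int_0^T(-\dot p-\omega_\varepsilon)\zeta^2dt+(p(T)-c_\varepsilon)\zeta(T)^2 .
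$$

Put $\tilde p(t)=p(t)-c_\varepsilon-\int_t^T(\omega_\varepsilon+\varepsilon)\,d\tau$. Fix $\varepsilon$ so small that $\tilde p(t_0)>0$ and $w\pm\varepsilon v\in\mathcal W$. Integration by parts yields

$$
\frac2{\varepsilon^2}\big(J(\theta)-J(0)\big)\ge2\int_0^T\tilde p\,\zeta\theta\,dt+\varepsilon\int_0^T\zeta^2dt. \tag{2.11}
$$

Now let $p^*(t)=\max\{0,\max_{[t,T]}\tilde p\}$ and $E=\{t:\tilde p(t)=p^*(t)\}$. Since $\tilde p(T)\le0$, the last time at which $\tilde p$ takes any given value in $(0,\tilde p(t_0))$ belongs to $E$. Thus $\tilde p(E)$ contains an interval. As $\tilde p$ is absolutely continuous, $E$ has positive measure. The function $p^*$ is continuous, nonnegative and nonincreasing. So, for $\theta$ vanishing outside $E$,

$$
2\int_0^T\tilde p\,\zeta\theta\,dt=\int_0^Tp^*\,d(\zeta^2)=p^*(T)\zeta(T)^2-\int_0^T\zeta^2\,dp^*\ge0 .
$$

By (2.11), $J(\theta)>J(0)$ for every such $\theta\ne0$. Finally, take

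$$
S\equiv\{-1,1\},\qquad H(t,s)=w(t)+\varepsilon s1_E(t)v(t),\qquad h(t,s)=-\varepsilon s1_E(t)\lambda(t)\cdot v(t).
$$

These are control data in $\Omega$. Every ordinary control $u$ has the cost $J(u1_E)>J(0)$. The relaxed control $\frac12(\delta_1+\delta_{-1})$ has the cost $J(0)$. Since $\inf(\mathsf P)=\min(\mathsf{RP})$, statement (ii) fails. □

**Remark 1.** For $G=0$, $g=r^2\sin t$ and $\varphi=0$, we have $P_w(t)=2(\cos t-\cos T)$. The problem is therefore solvable for all control data exactly when $T$ is a multiple of $2\pi$. This proves the assertion made about (1.1).

**Remark 2.** Consider $\ddot x=C(t,u)x+b(t,u)$ with $x\in\mathbb R^d$, the state $y=(x,\dot x)$, and $L=g(t,r)+h(t,s)$. Let $g(t,\cdot)$ and $\varphi$ be concave, and assume (A$_\omega$). Then $W_\nu(t,\cdot)$ is concave and $\Delta f'\,\Delta f=0$. So Proposition 1(a) applies, however the matrix $C$ depends on the control. If $g(t,\cdot)$ and $\varphi$ are affine, then $\Gamma\equiv0$, and the test of [8] excludes no relaxed control.

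**Remark 3.** Under (A$_2$) alone, (iii) is necessary for (i). Negative definiteness of every $P_w(t)$ for a.a. $t$ is sufficient, by Proposition 1(b). We do not know whether (iii) itself suffices without analyticity.

## 3. A generalization: an explicit criterion for once differentiable data.

We now assume only (A$_1$) and replace the matrix $P_\nu$ by a scalar function computed from the data. Let $R$ bound all ordinary trajectories, and hence all relaxed ones. Suppose that, for a.a. $t$, all $|r|,|\tilde r|\le R$ and all $s,s_1,s_2\in S(t)$,

$$
\begin{aligned}
&|f'|\le A(t),\qquad|L'|\le\ell(t),\qquad|\varphi'|\le\ell_T,\\
&|f(t,\tilde r,s)-f(t,r,s)-f'(t,r,s)(\tilde r-r)|\le\tfrac12M(t)|\tilde r-r|^2,\\
&L(t,\tilde r,s)-L(t,r,s)-L'(t,r,s)\cdot(\tilde r-r)\le-\alpha(t)|\tilde r-r|^2,\\
&\varphi(\tilde r)-\varphi(r)-\varphi'(r)\cdot(\tilde r-r)\le-\alpha_T|\tilde r-r|^2,
\end{aligned} \tag{3.1}
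$$

$$
|\Delta f'(t,r)|\le\kappa|\Delta f(t,r)|,\qquad|\Delta L'(t,r)|\le\kappa_0(t)|\Delta f(t,r)|. \tag{3.2}
$$

Here $A,\ell,M,\alpha\in L^1(0,T)$, and *$\alpha$ may change sign*. The constant $\kappa\ge0$ and the function $\kappa_0\ge0$ measure the coupling between state and control. They can be taken zero in the case (2.9). Put

$$
B(t)=\int_t^TA\,d\tau,\qquad\Lambda(t)=e^{B(t)}\Big(\ell_T+\int_t^T\ell e^{-B}d\tau\Big),\qquad\mu=\alpha-\tfrac12\Lambda M,
$$

$$
q(t)=e^{-2B(t)}\Big(\alpha_T+\int_t^T\mu e^{2B}d\tau\Big).
$$

Gronwall's inequality gives $|\lambda_\nu|\le\Lambda$ for all $\nu$. Our criterion is

$$
\kappa_0(t)+\kappa\Lambda(t)\le2\gamma\,q(t)\qquad\text{for a.a. }t,\text{ with a constant }\gamma\in(0,1). \tag{3.3}
$$

It implies $q\ge0$. It does not make $\Phi$ concave, but it controls the variations that push the state in nearly one direction.

**Lemma 3.** *Assume* (A$_1$) *and (3.1)–(3.3). There is an integer $N_0$, depending only on the data, with the following property. Given $\nu\in\bar U_{\rm ad}$ and $u_1,u_2\in U_{\rm ad}$, one can divide $(0,T)$ into $N_0$ measurable cells so that*

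$$
\Phi(\nu^\theta)-\Phi(\nu)\le\int_0^T\theta\sigma\,dt-(1-\gamma)\int_0^Tq\,\zeta\dot\zeta\,dt \tag{3.4}
$$

*whenever $0\le\theta\le1$ vanishes outside one cell and $\nu^\theta\in\bar U_{\rm ad}$. Here*

$$
\sigma(t)=\Delta\mathcal H(t,y_\nu(t),\lambda_\nu(t)),\qquad v(t)=\Delta f(t,y_\nu(t)),\qquad\zeta(t)=\int_0^t\theta|v|\,d\tau .
$$

*Proof.* Write $y=y_\nu$, $\lambda=\lambda_\nu$, $\tilde y=y_{\nu^\theta}$, $z=\tilde y-y$ and $w=\theta\,\Delta f(t,\tilde y)$. Then $|\dot z-w|\le A|z|$. We start from the classical increment formula, used also in [15; Lemma 1]. Integrating $\frac d{dt}(\lambda\cdot z)$ and using (3.1), we obtain

$$
\begin{aligned}\Phi(\nu^\theta)-\Phi(\nu)&\le\int_0^T\mathcal H(t,\tilde y,\lambda,\nu^\theta_t)-\mathcal H(t,y,\lambda,\nu_t)-\mathcal H'(t,y,\lambda,\nu_t)\cdot z\,dt-\alpha_T|z(T)|^2\\&\le\int_0^T\theta\,\Delta\mathcal H(t,\tilde y,\lambda)-\mu|z|^2\,dt-\alpha_T|z(T)|^2 .\end{aligned}
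$$

Since $q\ge0$ and $\dot q=2Aq-\mu$, we have $\frac d{dt}(q|z|^2)\ge-\mu|z|^2+2q\,z\cdot w$. Together with $q(T)=\alpha_T$, this gives

$$
\Phi(\nu^\theta)-\Phi(\nu)\le\int_0^T\theta\,\Delta\mathcal H(t,\tilde y,\lambda)-2q\,z\cdot w\,dt. \tag{3.5}
$$

Choose $\varepsilon\in(0,\frac1{10}]$ with

$$
2(1-10\varepsilon)-2\gamma e^\varepsilon(1+5\varepsilon)\ge1-\gamma .
$$

Divide $(0,T)$ into finitely many intervals $I$ with $\int_I(A+2\kappa\rho_R)\le\varepsilon$. Using a finite $\varepsilon$-net of the unit sphere, divide each $I$ into cells on each of which $\big|v-|v|\hat v\big|\le\varepsilon|v|$ for one unit vector $\hat v$. The number of cells depends only on the data.

Let $\theta$ be supported in one cell, contained in $I$. Then $z$ vanishes at the left end of $I$, so $\kappa|z|\le2\kappa\int_I\rho_R\le\varepsilon$ on $I$. By (3.2) and Gronwall's inequality, every $r$ on the segment from $y(t)$ to $\tilde y(t)$, $t\in I$, satisfies

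$$
|\Delta f(t,r)|\le e^\varepsilon|v|,\qquad|\Delta f(t,r)-v|\le(e^\varepsilon-1)|v|\le2\varepsilon|v| .
$$

Hence $|w-\dot\zeta\hat v|\le3\varepsilon\dot\zeta$. On $I$ this gives first $|z|\le e^\varepsilon(1+3\varepsilon)\zeta\le2\zeta$, and then $|z-\zeta\hat v|\le5\varepsilon\zeta$. It follows that

$$
z\cdot w\ge(1-8\varepsilon-15\varepsilon^2)\zeta\dot\zeta\ge(1-10\varepsilon)\zeta\dot\zeta .
$$

By (3.2) and (3.3), we also have

$$
\theta\,\Delta\mathcal H(t,\tilde y,\lambda)\le\theta\sigma+(\kappa_0+\kappa\Lambda)e^\varepsilon|z|\dot\zeta\le\theta\sigma+2\gamma e^\varepsilon(1+5\varepsilon)q\,\zeta\dot\zeta .
$$

The integrand in (3.5) vanishes outside the cell, so these two estimates yield (3.4). □

We shall use Pontryagin's principle [17] in the following form. If $\nu$ solves $(\mathsf{RP})$, then for a.a. $t$ the measure $\nu_t$ is concentrated on the minimizers of $\mathcal H(t,y_\nu(t),\lambda_\nu(t),\cdot)$ over $S(t)$.

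**Proposition 3.** *Under* (A$_1$) *and (3.1)–(3.3), problem* $(\mathsf P)$ *has an optimal solution.*

*Proof.* Let $\nu$ be a minimizer of the form (2.1) with $N\ge2$. By Pontryagin's principle, $\sigma=0$ a.e. on $D$. Some cell $E$ from Lemma 3 satisfies $|E\cap D|\ge|D|/N_0$. For $\theta=\beta_21_{E\cap D}$, inequality (3.4) shows that $\nu^\theta$ is again optimal. For this control the set $D$ is replaced by $D\setminus E$.

Repeat this step, each time with the cells belonging to the current control. After $j$ steps the remaining set has measure at most $(1-1/N_0)^jT$. The weights at each time are changed at most once, so they converge pointwise. The limit control is optimal and satisfies $\beta_1\beta_2=0$ a.e. The reduction from Section 2 completes the proof. □

**Remark 4.** In the setting of [15] we have (2.9), $\varphi=0$ and $M=\sup_{|r|\le R}|G''|$. Then (3.3) reads

$$
\int_t^T\big(\alpha-\tfrac12\Lambda M\big)e^{2B}\,d\tau\ge0\qquad\text{for all }t\in[0,T]. \tag{3.6}
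$$

The hypothesis of [15; Proposition 1] is the pointwise inequality $\alpha\ge\frac12be^BM$, where $b(t)=\int_t^T\ell$. Since $\Lambda\le be^B$, it makes the integrand in (3.6) nonnegative. So Proposition 3 contains that result. The inclusion is strict, as (1.1) with $T=2\pi$ shows.

**Remark 5.** Coupling is allowed even without a terminal cost. Let $L=-|r|^2+h(t,s)$, $\varphi=0$ and $f=s+\delta f_1(t,r,s)$. Suppose that $f_1$ is measurable in $t$, of class $C^2$ in $(r,s)$, and bounded together with these derivatives. Then $A,M,\kappa=O(\delta)$ and $\kappa_0=0$. For small $\delta$ we have $\Lambda\le C(T-t)$ and $q\ge\frac12(T-t)$, so (3.3) holds.

## 4. A refinement: optimal controls of bounded variation.

The proof of Proposition 3 discarded the last term in (3.4). Where $q>0$, this term limits the oscillation of every optimal control.

Suppose that $S(t)\equiv S$, that $\rho_R$ is bounded, and that for some constant $\kappa_1$

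$$
|\Delta F(t,r)-\Delta F(\tilde t,r)|\le\kappa_1|t-\tilde t|\,|\Delta f(t,r)| \tag{4.1}
$$

for all $t,\tilde t\in[0,T]$, $|r|\le R$ and $s_1,s_2\in S$. In the case (2.9), condition (4.1) is automatic if $h$ and $H$ do not depend on $t$. The compact set $S$ is arbitrary. We measure the control action by $\bar f(s):=f(0,y_0,s)$, and Var denotes the essential variation.

**Proposition 4.** *Assume* (A$_1$) *with $\rho_R$ bounded, a constant set $S$, (3.1)–(3.3) and (4.1). There is a constant $C$, depending only on the data, such that every optimal control $u$ satisfies*

$$
\operatorname{Var}\big(\bar f\circ u;(0,t_1)\big)\le\frac C{\min_{[0,t_1]}q} \tag{4.2}
$$

*for each $t_1\in(0,T]$ for which the minimum is positive. If moreover $S$ is finite and $\bar f$ is injective, then $u$ agrees a.e. on $(0,t_1)$ with a piecewise constant function, whose number of switchings obeys a bound of the same form.*

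*Proof.* Put $d(s_1,s_2)=|\bar f(s_1)-\bar f(s_2)|$. By (3.3), $\kappa_0$ is bounded. Hence (3.2) and Gronwall's inequality give

$$
|\Delta F(t,r)-\Delta F(t,\tilde r)|\le C|r-\tilde r|\,|\Delta f(t,r)|
$$

for a.a. $t$, and then for all $t$ by (4.1). Together with (4.1), this shows that $d/C\le|\Delta f(t,r)|\le Cd$, and that $\Delta F$ is Lipschitz in $(t,r)$ with constant $Cd$.

The state $y$ and the adjoint state $\lambda$ of $u$ are Lipschitz, with constants depending only on the data. So, for fixed $s_1,s_2$, the function $t\mapsto\Delta\mathcal H(t,y(t),\lambda(t))$ is Lipschitz with constant $Cd(s_1,s_2)$.

The control $\nu=\delta_u$ solves $(\mathsf{RP})$. For $0<\tau<t_1$, apply Lemma 3 with $u_2=u$ and

$$
u_1(t)=u(t+\tau)\ \text{ for }t<t_1-\tau,\qquad u_1(t)=u(t)\ \text{ otherwise}.
$$

By Pontryagin's principle, for a.a. $t<t_1-\tau$ the difference $\Delta\mathcal H$ belonging to the pair $(u(t+\tau),u(t))$ is nonpositive at time $t+\tau$. Hence $\sigma(t)\le C\tau|v(t)|$.

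Let $\theta$ be the indicator of the intersection of one cell with $(0,t_1-\tau)$, and put $q_1=\min_{[0,t_1]}q$. Optimality and (3.4) give

$$
0\le C\tau\,\zeta(T)-\tfrac12(1-\gamma)\,q_1\,\zeta(T)^2 .
$$

Thus $\zeta(T)\le C\tau/q_1$. Summing over the $N_0$ cells, we obtain

$$
\int_0^{t_1-\tau}|\bar f(u(t+\tau))-\bar f(u(t))|\,dt\le\frac{C\tau}{q_1}\qquad\text{for all }\tau\in(0,t_1).
$$

The characterization of bounded variation by difference quotients now gives (4.2). If $S$ is finite and $\bar f$ is injective, each switching contributes at least $\min_{s_1\ne s_2}d(s_1,s_2)>0$ to the variation. □

If $\alpha_T>0$ and $\mu\ge0$, then (4.2) applies on the whole interval. If $\alpha_T=0$ and $\mu$ is bounded below by a positive constant, the bound is $C/(T-t_1)$. This order cannot be improved.

**Example.** Let $T=1$, $\dot y=u\in\{-1,1\}$, $y_0=0$, $\varphi=0$ and $L=-r^2+c(t)s$. To define $c$, put

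$$
\sigma(t)=200(1-t)^2\sin\frac\pi{1-t},\qquad\bar u=-\operatorname{sign}\sigma,\qquad\bar y(t)=\int_0^t\bar u,\qquad c(t)=\sigma(t)+2\int_t^1\bar y .
$$

The function $c$ is Lipschitz, so Proposition 4 applies with $q(t)=1-t$. We claim that $\bar u$ is the only optimal control. For another control $u$, put $w=u-\bar u$ and $z(t)=\int_0^tw$. The cost of $u$ minus that of $\bar u$ equals

$$
\int_0^1|\sigma||w|\,dt-\int_0^1z^2\,dt .
$$

For $j\ge0$, let $I_j=\{t:2^{-j-1}<1-t\le2^{-j}\}$ and $a_j=\int_{I_j}|w|$. The part of $I_j$ where $|\sin\frac\pi{1-t}|<\eta$ has measure at most $2^{-j}\eta$. Take $\eta=2^ja_j/4$. Since $|w|\le2$, this part contributes at most $a_j/2$ to $a_j$. Therefore

$$
\int_{I_j}|\sigma||w|\,dt\ge\frac{200}{32}\,2^{-j}a_j^2 .
$$

On the other hand, Young's convolution inequality gives

$$
\int_0^1z^2dt\le\sum_j2^{-j-1}\Big(\sum_{i\le j}a_i\Big)^2\le\frac1{2(1-2^{-1/2})^2}\sum_j2^{-j}a_j^2\le6\sum_j2^{-j}a_j^2 .
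$$

Since $200/32>6$, the claim follows. The control $\bar u$ switches at the times $1-1/k$, $k\ge2$. It thus has $(1-t_1)^{-1}+O(1)$ switchings before $t_1$, which is the order given by (4.2).

## References.

1. A.A. Agrachev, R.V. Gamkrelidze, *The exponential representation of flows and the chronological calculus.* Math. USSR Sbornik **35** (1979), 727–785.
2. E.J. Balder, *New existence results for optimal controls in the absence of convexity: the importance of extremality.* SIAM J. Control Optim. **32** (1994), 890–916.
3. H. Bauer, *Minimalstellen von Funktionen und Extremalpunkte.* Arch. Math. **9** (1958), 389–393.
4. A. Bressan, B. Piccoli, *A Baire category approach to the bang-bang property.* J. Differential Equations **116** (1995), 318–337.
5. A. Cellina, G. Colombo, *On a classical problem of the calculus of variations without convexity assumptions.* Ann. Inst. H. Poincaré Anal. Non Linéaire **7** (1990), 97–106.
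6. G. Colombo et al., *On a class of nonconvex and nonlinear optimal control problems.* NoDEA Nonlinear Differential Equations Appl. **3** (1996).
7. J.-M. Coron, L. Deng, X. Zhang, *A Palais–Smale type condition for optimal control problems.* arXiv:2610.13070 (2026).
8. R. Gabasov, F.M. Kirillova, *High order necessary conditions for optimality.* SIAM J. Control **10** (1972), 127–168.
9. H. Lou, *Analysis of the optimal relaxed control to an optimal control problem.* Appl. Math. Optim. **59** (2009), 75–97.
10. I. Mazari-Fouquer, G. Nadin, *Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations.* arXiv:2205.11847 (2022).
11. B.S. Mordukhovich, *Existence of optimal controls.* J. Soviet Math. **7** (1977), 850–886.
12. L.W. Neustadt, *The existence of optimal controls in the absence of convexity conditions.* J. Math. Anal. Appl. **7** (1963), 110–117.
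13. P. Pedregal, J. Tiago, *Existence results for optimal control problems with some special nonlinear dependence on state and control.* SIAM J. Control Optim. **48** (2009); arXiv:1401.5022.
14. J.-P. Raymond, *Existence theorems in optimal control problems without convexity assumptions.* J. Optim. Theory Appl. **67** (1990), 109–132.
15. T. Roubíček, *Existence results for some nonconvex optimization problems governed by nonlinear processes.* In: Variational Calculus, Optimal Control and Applications (W.H. Schmidt et al., eds.), ISNM **124**, Birkhäuser, Basel, 1998, pp. 87–96.
16. T. Roubíček, W.H. Schmidt, *Existence of solutions of certain nonconvex optimal control problems governed by nonlinear integral equations.* Optimization **42** (1997), 91–109.
17. J. Warga, *Optimal Control of Differential and Functional Equations.* Academic Press, New York, 1972.
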